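# Classification aggregation with a public signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals classify $m$ objects into $\rho$ categories, leaving no category empty. For $m\ge\rho\ge3$, aggregating such classifications object by object while respecting unanimity forces a dictatorship. We ask how much information about the rest of the profile is needed to treat the $n\ge2$ individuals equally. Suppose that each object must receive a category proposed for it, chosen from its own vote counts and one public signal. We show that the shortest signal has
$$\rho\,(n-1)\log_2\frac n{n-1}+\log_2\log_2 m+O(\rho^{3/4}\log\rho)$$
bits, uniformly in $n$ and $m$. If we only require that unanimous votes on an object be respected, the length is still $\Theta(\rho+\log\log m)$. Under this weaker requirement, if decisions may also use the identities of the voters but the outcome must be anonymous, exactly $n$ signal values are needed once $m\ge n2^{n^2}$. With two categories, one bit always suffices.

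## 1 Introduction

Maniquet and Mongin (2016) study individuals who each map a set of objects onto a set of categories, and who must agree on one such classification. With at least three categories, independence and unanimity leave only dictatorships. We call this the MM impossibility. Cailloux, Hervouin, Ozkes and Sanver (2024) show that, when objects outnumber categories, it essentially survives the weakening of unanimity to citizen sovereignty. They locate the conflict between independence and surjectivity, and suggest giving up independence.

We ask how much independence has to be given up. Imagine that each object is handled by its own office, which sees how many votes each category received for that object. A coordinator sees the whole profile and sends the same signal to all offices, which then decide separately. The number of signal values needed to fill every category measures the failure of independence. The MM impossibility says that this number is at least two.

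Theorem 1 determines it up to a factor that is subexponential in the number of categories and bounded independently of the numbers of objects and individuals. It assumes at least three categories, and that each office chooses a category that somebody proposed. The cost per category is one bit for two individuals and rises to $\log_2e\approx1.44$ bits for a large society. The constants are those that govern the least number of perfect matchings in a regular bipartite graph.

Theorem 2 only requires the offices to respect unanimous votes. It gives the order of magnitude of the signal length, both when offices see counts and when they see signed ballots but the outcome must be anonymous. In the latter case, with enough objects, nothing is cheaper than naming an individual to follow.

Section 2 sets up the model. Section 3 contains the theorems and their proofs. Section 4 discusses related work and open questions.

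## 2 Basic notions and notation

There are a set $N$ of $n\ge2$ *individuals*, a set $P$ of $\rho\ge2$ *categories* and a set $X$ of $m\ge\rho$ *objects*. The set $\mathcal C$ of *classifications* consists of the surjections $X\to P$. For a profile $\mathbf c\in\mathcal C^N$, the vector of votes on $x$ is $\mathbf c_x\in P^N$. A *classification aggregation function* (CAF) is a map $\alpha:\mathcal C^N\to\mathcal C$. It is

- *independent* if $\alpha(\mathbf c)(x)$ depends only on $x$ and $\mathbf c_x$;
- *anonymous* if permuting the individuals never changes the outcome;
- *unanimous* if $\alpha(c,\dots,c)=c$ for all $c\in\mathcal C$;
- *Paretian* if $\mathbf c_x=(p,\dots,p)$ implies $\alpha(\mathbf c)(x)=p$;
- *supportive* if $\alpha(\mathbf c)(x)$ always occurs in $\mathbf c_x$;
- a *dictatorship* if, for some $d\in N$, always $\alpha(\mathbf c)=c_d$.

Supportive CAFs are Paretian, and Paretian CAFs are unanimous. We use the MM impossibility in the following form, which includes the two-category case (Cailloux et al., 2024, Corollary 2): *for $m\ge3$, an independent and unanimous CAF is a dictatorship.*

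A *rule* is a family $f=(f_x)_{x\in X}$ of maps $f_x:P^N\to P$. Its outcome $f(\mathbf c):x\mapsto f_x(\mathbf c_x)$ need not be surjective. The *tally* of $t\in P^N$ records how often each category occurs in $t$. In a *tally rule*, each $f_x$ depends only on the tally. Paretian and supportive rules are defined as for CAFs.

A CAF $\alpha$ is *made of* the rules $f^1,\dots,f^K$ if there is a *signal* $s:\mathcal C^N\to\{1,\dots,K\}$ such that
$$\alpha(\mathbf c)=f^{s(\mathbf c)}(\mathbf c)\quad\text{for all }\mathbf c .$$
Independence is the case $K=1$. We study three numbers, each a function of $n$, $m$ and $\rho$:

- $K_{\rm sup}$, the least number of tally rules that make a supportive CAF;
- $K_{\rm par}$, the least number of tally rules that make a Paretian CAF;
- $K_{\rm an}$, the least number of arbitrary rules that make an anonymous Paretian CAF.

If $\alpha$ is supportive or Paretian, we always assume that its rules are too. Indeed, a value $f^s_x(t)$ that violates the condition is never used, and can be replaced by the first category, in a fixed order of $P$, that occurs in $t$. With tally rules, we may also let the signal name the first rule whose outcome is surjective. The resulting CAF depends only on the tallies, so it is anonymous. For $m\ge3$ we therefore have
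$$2\le K_{\rm an}\le K_{\rm par}\le K_{\rm sup}.$$

**Example 1.** The CAF $\alpha_{\rm PLUR}$ of Cailloux et al. (2024) returns the classification submitted most often, with ties broken by a fixed order on $\mathcal C$. It is anonymous and supportive, and it is made of the $n$ dictatorships. Hence $K_{\rm an}\le n$.

Dictatorships are not tally rules. To see the difficulty that tally rules face, consider three profiles of two individuals.

| object | $\mathbf c$ | $\mathbf c'$ | $\mathbf c''$ |
|---|---|---|---|
| $x$ | $p,q$ | $p,q$ | $o,o$ |
| $y$ | $q,p$ | $o,o$ | $p,q$ |
| $z$ | $o,o$ | $q,p$ | $q,p$ |

A supportive tally rule resolves the tie between $p$ and $q$ in the same way at two of the objects. It therefore leaves a category empty at one of these profiles. △

Throughout, implicit constants are absolute, and
$$\gamma_n=\Big(\frac n{n-1}\Big)^{n-1}\in[2,e).$$

## 3 Results

**Theorem 1.** *For $m\ge\rho\ge3$ and $n\ge2$,*
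$$\ln K_{\rm sup}=\rho\ln\gamma_n+\ln\ln m+O\big(\min\{n^3,\rho^{3/4}\}\ln\rho\big).$$

Lemmata 1 and 2 give the upper bound, and Lemmata 3 to 5 give the lower bound. The first lemma is a form of Gurvits's (2008) generalization of Schrijver's (1998) inequality. We reproduce his argument in the version we need.

**Lemma 1.** *Let $W$ be a nonnegative matrix with $\rho$ columns, column sums $1$, row sums at most $1$, and at most $n$ positive entries per column. Let each row $x$ independently pick column $p$ with probability $W_{xp}$, and pick nothing with the remaining probability. Then, with probability at least $\gamma_n^{-\rho}$, every column is picked exactly once.*

*Proof.* The probability is the coefficient of $z_1\cdots z_\rho$ in
$$F_0(z)=\prod_x\Big(1-\sum_pW_{xp}+\sum_pW_{xp}z_p\Big).$$
The weighted AM–GM inequality, applied to each factor, gives $F_0(z)\ge z_1\cdots z_\rho$ for positive $z$.

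The polynomial $F_0$ is *stable*: it does not vanish when all variables have positive imaginary part. Differentiating a stable polynomial, or setting a variable to a real value, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4). A real stable polynomial in one variable has only real roots.

Let $h$ have only real roots, nonnegative coefficients and degree at most $n$. Suppose that $h(z)\ge Cz$ for all $z>0$, where $C>0$. We claim that $h'(0)\ge C/\gamma_n$. This is clear if $h(0)=0$. Otherwise $h(z)=h(0)\prod_{i=1}^n(1+a_iz)$ with $a_i\ge0$ and $a=\sum a_i>0$. Thus $Cz\le h(0)(1+az/n)^n$. Taking $z=n/((n-1)a)$ yields $C\le\gamma_nh(0)a=\gamma_nh'(0)$.

Put $F_j=\partial F_{j-1}/\partial z_j\big|_{z_j=0}$. Each $F_j$ has nonnegative coefficients and degree at most $n$ in each variable. By the claim and induction, $F_j\ge\gamma_n^{-j}z_{j+1}\cdots z_\rho$ at positive arguments. The required coefficient is $F_\rho$. ∎

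**Lemma 2.** $K_{\rm sup}\le\lceil11\rho^4\gamma_n^\rho\ln m\rceil$.

*Proof.* Let $L=\rho^2$. Define the rounded tally $u(t)$ of $t\in P^N$ by
$$u(t)_p=\big\lceil L\,|\{i:t_i=p\}|/n\big\rceil .$$
Its entries sum to at most $L+\rho$. Independently for each object $x$ and each rounded tally $u$, draw a category with probabilities proportional to the entries of $u$. Let $f_x(t)$ be the category drawn for $(x,u(t))$. This defines a random supportive tally rule.

Fix a profile $\mathbf c$. For each individual and each category, select one object that she puts in that category. Let $W^*_{xp}$ be the fraction of individuals for whom $x$ is selected for $p$. Consider the constraints
$$0\le M_{xp}\le\lceil LW^*_{xp}\rceil,\qquad\sum_pM_{xp}\le L,\qquad\sum_xM_{xp}=L .$$
The matrix $LW^*$ satisfies them. By the integrality theorem for network flows, so does some integer matrix $M$.

The matrix $W=M/L$ satisfies the hypotheses of Lemma 1 and has at most $L$ positive entries per column. The set $Y$ of its nonzero rows therefore has size at most $\rho^3$. Moreover, $M_{xp}\le u(\mathbf c_x)_p$, so
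$$\Pr[f_x(\mathbf c_x)=p]\ge\lambda W_{xp},\qquad\text{where }\lambda=\frac\rho{\rho+1}.$$

We can thus run the experiment of Lemma 1 with the matrix $\lambda W$ in such a way that each row $x$ picks either $f_x(\mathbf c_x)$ or nothing. Replacing $W$ by $\lambda W$ multiplies the probability of each outcome with exactly $\rho$ picks by at least $\lambda^\rho\ge1/e$. Hence the event
$$\{f_x(\mathbf c_x):x\in Y\}=P$$
has probability at least $\gamma_n^{-\rho}/e$.

This event is specified by the pairs $(x,u(\mathbf c_x))$ with $x\in Y$. As $\mathbf c$ varies, at most $(m(L+1)^\rho)^{\rho^3}\le m^{4\rho^4}$ different events arise. Draw $K=\lceil11\rho^4\gamma_n^\rho\ln m\rceil$ rules independently. The probability that some event fails for all of them is at most
$$m^{4\rho^4}\exp(-K\gamma_n^{-\rho}/e)<1 .$$
So there are $K$ such rules of which at least one is surjective at each profile. ∎

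For the lower bound, we generate profiles by dealing tickets to $k$ objects. A *hand* is a list of $r$ distinct tickets, each position being filled from a prescribed deck. A deck that serves $a$ positions contains $ak$ tickets. A *deal* gives a hand to each object and uses every ticket once.

Given a deal $D$ and $1\le j\le k$, consider the following experiment. Draw an object $x$ uniformly, and then a uniform set $J$ of $j$ objects containing $x$. Finally, draw a uniform hand $H$ from the tickets that $D$ gives to the objects in $J$. Relative to a set $\mathcal S$ of deals, call $H$ *plausible* if some deal in $\mathcal S$ gives $H$ to $x$ and agrees with $D$ outside $J$.

Part (a) below follows Radhakrishnan's (1997) entropy proof of Brègman's theorem.

**Lemma 3.**

*(a) Suppose that, for every $D\in\mathcal S$ and every $j$, the hand $H$ is plausible with probability at most $\theta_j$. Then $\mathcal S$ contains at most a fraction $\theta_1\cdots\theta_k$ of all deals.*

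*(b) Let $H^*$ be a list of $r$ independent uniform tickets from the prescribed decks. Given $D$ and $x$, the total variation distance between $H$ and $H^*$ is at most $r^2/j$.*

*Proof.* (a) Let $h_j$ be the number of hands that can be formed from the tickets of $j$ objects. There are $h_1\cdots h_k$ deals. Assume $\mathcal S\neq\emptyset$, draw $D$ uniformly from $\mathcal S$, and reveal its hands in an independent uniform order. When $j$ objects remain, the next object $x$ and the remaining set $J$ are distributed as in the experiment, and the next hand is plausible. The chain rule for entropy and Jensen's inequality give
$$\ln|\mathcal S|\le\sum_j\mathbb E\ln(\text{number of plausible hands when $j$ objects remain})\le\sum_j\ln(\theta_jh_j).$$

(b) Call a list *scattered* if its tickets belong, in $D$, to $r$ different objects other than $x$. In both $H$ and $H^*$, the ticket in a given position belongs to $x$ with probability at most $1/j$, and the tickets in two given positions have the same owner with probability at most $1/j$. So each list is scattered with probability at least $1-r^2/j$. Under each of the two distributions, all scattered lists are equally likely. The distributions therefore share a mass of at least $1-r^2/j$. ∎

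**Lemma 4.** *With $k\ge2$ objects and $k$ categories, there is a distribution on profiles under which every supportive tally rule is surjective with probability at most*
$$\gamma_n^{-k}\exp\big(O(\min\{n^3,k^{3/4}\}\ln k)\big).$$

*Proof.* Put $b=\lfloor k^{1/4}\rfloor$ and let $f$ be a supportive tally rule.

*Case 1: $n<2b$.* Use one deck, with $n$ tickets labelled by each category, and hands of size $n$. A deal defines an $n$-regular bipartite multigraph between objects and categories. By König's theorem, it splits into $n$ perfect matchings. So there is a profile in which each object has the tally of the labels in its hand. We draw the deal uniformly.

Mark one ticket of each category. Call a list *good for $x$* if exactly one of its positions holds a marked ticket, and $f_x$, applied to the labels, returns the label of that ticket. Let $\mathcal S$ consist of the deals in which each hand is good for its owner. Every deal at which $f$ is surjective belongs to $\mathcal S$ for one of the $n^k$ markings.

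The list $H^*$ repeats a label with probability at most $n^2/k$. Given distinct labels, its tickets are marked independently with probability $1/n$. It is then good for $x$ with probability $\frac1n(1-\frac1n)^{n-1}=\frac1{n\gamma_n}$. Plausible hands are good for $x$, so Lemma 3(b) allows us to take
$$\theta_j=\frac1{n\gamma_n}+\frac{2n^2}j .$$
By Lemma 3(a), $f$ is surjective with probability at most
$$n^k\prod_j\theta_j=\gamma_n^{-k}\prod_j\Big(1+\frac{2\gamma_nn^3}j\Big)\le\gamma_n^{-k}e^{6n^3(1+\ln k)} .$$
This suffices because $n^3<8k^{3/4}$.

*Case 2: $n\ge2b$.* Write $n=Ab+b'$ with $A\ge1$ and $b\le b'<2b$. Let $\kappa$ be the largest multiple of $bb'$ not exceeding $k$. Then $\kappa\ge bb'$ and $k-\kappa\le2\sqrt k$. Assign $k-\kappa$ objects unanimously to $k-\kappa$ distinct categories, and set these aside. Fix two partitions of the other $\kappa$ categories, the first into blocks of size $b$ and the second into blocks of size $b'$.

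Use two decks, each a copy of these $\kappa$ categories, and deal uniformly one ticket from each deck to each of the $\kappa$ objects. An object with hand $(v,w)$ receives

- $A$ votes for each category in the block of $v$ in the first partition, and
- one further vote for each category in the block of $w$ in the second partition.

Every object and every category is involved in $n$ votes, so these tallies again come from a profile.

Let $\mathcal S$ consist of the deals at which $f$ is surjective, and hence bijective. Fix $D\in\mathcal S$ and $x$. For a hand $H$, let $y(H)$ be the object that, under $D$, receives the category $f_x(H)$. If $H$ is plausible, then $y(H)\in J$.

Consider $H^*=(v,w)$. For $y(H^*)$ to equal $x$, one of the two blocks must contain the category that $x$ receives under $D$. This has probability at most $(b+b')/\kappa\le2/b$. Given the two blocks, $y(H^*)$ is determined, whereas $v$ and $w$ are uniform in their blocks. So $y(H^*)$ owns $v$ or $w$ with probability at most $2/b$. By Lemma 3(b), the probability that $y(H)$ is $x$ or an owner of a ticket of $H$ is at most $4/b+4/j$.

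Given $x$ and $H$, the set $J$ is uniform among the $j$-sets containing $x$ and those owners. Any other object lies in $J$ with probability at most $j/\kappa$. We may therefore take
$$\theta_j=\frac j\kappa+\frac4b+\frac4j\le\frac j\kappa\Big(1+\frac{4\kappa}{bj}\Big)\Big(1+\frac{4\kappa}{j^2}\Big).$$
Summed over $j\le\kappa$, the logarithms of the three factors give $-\kappa+O(\ln k)$, $O(k^{3/4}\ln k)$ and $O(\sqrt k)$, respectively. By Lemma 3(a), $f$ is surjective with probability at most $\exp(-k+O(k^{3/4}\ln k))$. This suffices because $\gamma_n<e$ and $n^3\ge k^{3/4}$. ∎

**Lemma 5.** *Consider $K$ tally rules, distinct categories $p,q$, and a set $Z$ of more than $2^{K+1}$ objects. There are three objects in $Z$, and votes in $\{p,q\}$ on them, such that on these objects every individual uses both categories and none of the rules does.*

*Proof.* Let $t$ have $\lfloor n/2\rfloor$ votes for $p$ and the others for $q$. Three objects $x\in Z$ share the same set $\{s:f^s_x(t)=p\}$. Choose three sets of $\lfloor n/2\rfloor$ individuals that cover $N$, the first two being disjoint. On the $i$th object, let the $i$th set vote $p$ and everyone else vote $q$. Each individual uses both categories. Each rule puts all three objects in $p$, or none of them. ∎

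*Proof of Theorem 1.* Lemma 2 gives the upper bound. For the lower bound, take a supportive CAF made of $K$ tally rules. Reserve three categories $p,q,o$ and a set $Z$ of $m-\rho+3$ objects.

By Lemma 4 and averaging, there is a profile on the other $\rho-3$ objects and categories at which the number $K'$ of surjective rules satisfies
$$K'\le K\gamma_n^{-\rho}\exp\big(O(\min\{n^3,\rho^{3/4}\}\ln\rho)\big).$$
(For $\rho\le4$ this is trivial.) Extend this profile by any profile of surjections $Z\to\{p,q,o\}$. By supportiveness, only those $K'$ rules can be surjective at the extension. In particular, $K'\ge1$.

If $|Z|>2^{K'+1}$, apply Lemma 5 to the $K'$ rules and put the rest of $Z$ unanimously in $o$. No rule is then surjective, a contradiction. Hence $K'\ge\log_2|Z|-1$.

If $m\ge\rho^2$, then $|Z|\ge2\sqrt m$ and $K'\ge\frac12\log_2m$. Otherwise $\ln\ln m=O(\ln\rho)$. In both cases $\ln K'\ge\ln\ln m-O(\ln\rho)$, which completes the proof. ∎

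The same lemmata show what can be achieved without a signal.

**Corollary 1.** *Let $m\ge\rho\ge3$. If each object independently follows a uniformly drawn vote, the outcome is surjective with probability at least $\gamma_n^{-\rho}$ at every profile. No lottery over supportive tally rules guarantees more than $\gamma_n^{-\rho}\exp(O(\min\{n^3,\rho^{3/4}\}\ln\rho))$.*

*Proof.* For the first claim, apply Lemma 1 to the matrix $W^*$ from the proof of Lemma 2, whose entries are at most the corresponding vote shares. For the second, apply Lemma 4 with $k=\rho-1$, and put all other objects unanimously in the last category. ∎

We now weaken supportiveness to the Pareto condition, and also allow arbitrary rules.

**Theorem 2.** *For $m\ge\rho\ge3$ and $n\ge2$:*

*(i) $\ln K_{\rm par}=\Theta(\rho+\ln\ln m)$;*

*(ii) $\ln K_{\rm an}=\Theta(\min\{\ln n,\ \rho+\ln\ln m\})$;*

*(iii) $K_{\rm an}=n$ whenever $m\ge n2^{n^2}$.*

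The proof needs two more lemmata. The first exploits a large number of objects and the second a large number of categories.

**Lemma 6.** *Let $\rho\ge3$.*

*(a) If $m\ge n2^{n^2}$, then $K_{\rm an}\ge n$.*

*(b) If $b\ge2$ is an integer, $n\ge2b$ and $m\ge\rho+2b^22^{2b^3}$, then $K_{\rm an}\ge b$.*

*Proof.* Let $\alpha$ be anonymous, Paretian and made of $K$ rules. Take a proper subset $Q$ of $P$ containing two distinct categories $p,q$. Let $T\subseteq Q^N$ be closed under a group $G$ of permutations of $N$, and suppose that each individual uses all of $Q$ across the vectors of $T$. Assume that
$$m\ge|T|\,2^{K|T|}\qquad\text{and}\qquad m-|T|\ge\rho-|Q|.\tag{1}$$

By the pigeonhole principle, there are $|T|$ objects $x$ that share the same sets
$$U_s=\{t\in T:f^s_x(t)=p\},\qquad s=1,\dots,K.$$
Assign the vectors of $T$ bijectively to these objects, and map the other objects unanimously onto $P\setminus Q$. Since $\alpha$ is Paretian, the chosen objects must fill $Q$. So the set $U\subseteq T$ of vectors whose objects are put in $p$ is neither empty nor all of $T$.

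Permute the individuals by $g\in G$. The object that carried $t$ now carries $gt$, and the outcome is unchanged. Hence $gU=U_s$, where $s$ is the signal at the new profile. Thus $U$ has at most $K$ images under $G$.

(a) Suppose that $K<n$. If $\rho\le n$, take $Q=\{p,q\}$, let $T$ consist of the $n$ vectors with exactly one $p$, and let $G$ be the symmetric group. Then (1) holds, and $U$ has $\binom n{|U|}\ge n$ images.

If $\rho>n$, take $|Q|=n$, let $T$ consist of the cyclic shifts of a vector listing $Q$, and let $G$ be the cyclic group. Again (1) holds. The $n$ chosen objects fill $n$ categories, so $|U|=1$ and $U$ has $n$ images. Both cases contradict $K<n$.

(b) Suppose that $K<b$. Split $N$ into $b$ nonempty teams of equal size and $b'$ further individuals, where $b\le b'<2b$. Take $Q=\{p,q\}$. In the vector $t^{ij}$, team $i$ and the $j$th further individual vote $p$, and everyone else votes $q$. These vectors form a $b\times b'$ grid $T$, and (1) holds. Let $G$ permute the teams and the further individuals, and thereby the rows and the columns.

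Since $\emptyset\ne U\ne T$, some row or column meets both $U$ and its complement. Permuting the positions along that line gives at least $b$ images of $U$, a contradiction. ∎

**Lemma 7.** *There is an absolute constant $\delta>0$ such that, for every integer $k$ with $1\le k<\rho/3$, we have $K_{\rm par}\ge e^{\delta k}$, and also $K_{\rm an}\ge e^{\delta k}$ if $n\ge6^k$.*

*Proof.* Form $k$ disjoint *blocks*, each with three objects and three categories. Map the other objects unanimously onto the other categories. A Paretian rule is then surjective exactly when it maps the $3k$ block objects bijectively onto the $3k$ block categories.

In each block, every individual will have one of five *roles*, the elements of the disjoint union of $\mathbb Z_2$ and $\mathbb Z_3$. Let $\tau$ be the permutation of roles that adds $1$. It has no fixed point. Let $\Omega$ be the set of maps from roles to the six bijections of a block, and put $\nu=|\Omega|=6^5$. Each $\omega\in\Omega^k$ defines a profile, in which individuals vote according to their roles. We assign roles so that the CAF $\alpha$ under consideration has the following property:
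$$\text{replacing one coordinate }\omega_j\text{ by }\omega_j\circ\tau\text{ does not change }\alpha(\omega).\tag{2}$$

For $K_{\rm par}$, we may assume that $\alpha$ depends only on tallies. Write $n=2A+3B$ with $A,B\ge0$. Give each role in $\mathbb Z_2$ to $A$ individuals and each role in $\mathbb Z_3$ to $B$ individuals. The replacement in (2) preserves all tallies.

For $K_{\rm an}$, use $n\ge6^k$ to write $n=A2^k+B3^k$ with $A,B\ge0$. Label the individuals with the words of $\mathbb Z_2^k$, each used $A$ times, and those of $\mathbb Z_3^k$, each used $B$ times. The $j$th letter is the role in block $j$. The replacement in (2) is then a permutation of the individuals.

Fix a Paretian rule $f$, and write $f^{(j)}(v)$ for its outcome on block $j$ when $\omega_j=v$. Call block $j$

- *asymmetric* if $f^{(j)}(v\circ\tau)\ne f^{(j)}(v)$ for some $v$;
- *defective* if some $f^{(j)}(v)$ is not a bijection onto the categories of block $j$.

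If block $j$ is not defective, then $f^{(j)}$ is an independent and unanimous CAF whose individuals are the five roles. By the MM impossibility it is a dictatorship, so the block is asymmetric. Hence at least $k/2$ blocks are asymmetric, or at least $k/2$ are defective. Draw $\omega$ uniformly.

Suppose that at least $k/2$ blocks are asymmetric, and choose a witnessing pair $\{v_j,v_j\circ\tau\}$ for each. Let $I$ be the set of these blocks for which $\omega_j$ lies in the pair. Condition on $I$ and on the coordinates outside $I$. On the $2^{|I|}$ remaining points, $\alpha$ is constant by (2), whereas $f$ is injective. Therefore
$$\Pr[f(\omega)=\alpha(\omega)]\le\mathbb E\,2^{-|I|}\le(1-1/\nu)^{k/2}.$$

Suppose instead that at least $k/2$ blocks are defective. Call a set of one or two blocks *fatal* if some values of $\omega$ on it force $f(\omega)$ not to be surjective. Take a maximal family of disjoint fatal sets. Let it have $\ell$ members, and let $V$ be their union.

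Consider a defective block $j\notin V$. As $\{j\}$ is not fatal, some outcome of $f^{(j)}$ uses a category $a_j$ of another block $j'$. The set $\{j,j'\}$ is fatal, because unanimous votes in block $j'$ use $a_j$ a second time. So $j'\in V$. Two defective blocks outside $V$ with the same $a_j$ would also form a fatal set, so the $a_j$ are distinct. There are thus at most $3|V|\le6\ell$ defective blocks outside $V$, and at most $8\ell$ in total. Hence $\ell\ge k/16$, and
$$\Pr[f(\omega)=\alpha(\omega)]\le\Pr[f(\omega)\text{ is surjective}]\le(1-\nu^{-2})^{k/16}.$$

In both cases, $f$ agrees with $\alpha$ with probability at most $e^{-\delta k}$, where $\delta=\nu^{-2}/16$. At least $e^{\delta k}$ rules are therefore needed to make $\alpha$. ∎

*Proof of Theorem 2.* The upper bounds follow from Lemma 2 and Example 1, and Lemma 6(a) completes (iii). Since $K_{\rm par}\ge K_{\rm an}\ge2$, additive constants in the lower bounds for (i) and (ii) can be absorbed.

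Lemma 7, with the largest admissible $k$, gives
$$\ln K_{\rm par}=\Omega(\rho),\qquad\ln K_{\rm an}=\Omega(\min\{\ln n,\rho\}).$$
This is enough when $m<2\rho$, so assume $m\ge2\rho$.

If $m>2^{K_{\rm par}+1}$, apply Lemma 5 with $Z=X$ and map the other objects unanimously onto $P\setminus\{p,q\}$. No rule is surjective at this profile, a contradiction. So $\ln K_{\rm par}=\Omega(\ln\ln m)$, which completes (i).

Finally, unless $n$ or $m$ is bounded by an absolute constant, Lemma 6(b) applies with $b$ of order $\min\{n,(\ln m)^{1/3}\}$. Thus $\ln K_{\rm an}=\Omega(\min\{\ln n,\ln\ln m\})$, which completes (ii). ∎

Both theorems need a third category, and a condition that applies to single objects.

**Proposition 1.** *Let $m\ge3$.*

*(a) If $\rho=2$, then $K_{\rm an}=K_{\rm par}=K_{\rm sup}=2$.*

*(b) For every $2\le\rho\le m$, some anonymous and unanimous CAF is made of two tally rules.*

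*Proof.* (a) Let $P=\{p,q\}$ and split $X$ into two nonempty parts. Both rules respect unanimous votes. The first sends the disputed objects of the first part to $p$ and those of the second part to $q$. The second does the opposite. If all objects are disputed, both rules are surjective. Otherwise some object is unanimously in one category, say $p$. Some other object has a vote for $q$, and one of the rules puts it in $q$.

(b) Use a Paretian tally rule when all individuals submit the same classification, and a constant classification otherwise. ∎

## 4 Concluding remarks

Under independence, and with at least three objects, unanimity, the Pareto condition and supportiveness all lead to dictatorship. A signal separates unanimity from the other two. Respecting agreement on whole classifications costs one bit, while respecting agreement on single objects costs $\Theta(\rho+\log\log m)$ bits with tally rules and $\rho\ge3$. A signal also separates two categories from three, although the MM impossibility holds for both.

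Our measure is an instance of the *coordination complexity* of Cummings, Ligett, Radhakrishnan, Roth and Wu (2016), which is the closest earlier work outside classification. For approximately optimal matchings of $m$ agents to $\rho$ goods, they obtain a lower bound of $\Omega(\rho)$ bits and an upper bound of $O(\rho\log m)$ bits. Their hard instances are not regular graphs, whereas the tallies of a profile with $m=\rho$ always form one. In that case Theorem 1 gives the coordination complexity of perfect matching in $n$-regular bipartite multigraphs, with its leading constant, for every degree $n\ge2$.

For large $n$, the expression $\rho\log_2e+\log_2\log_2m$ is also the classical description length of a minimal perfect hash function (Mehlhorn, 1982; Fredman and Komlós, 1984). The random choice of rules in Lemma 2 and the pigeonhole argument of Lemma 5 are modelled on that theory. The random multigraph in Case 1 of Lemma 4 is the one with which Schrijver and Valiant (1980) exhibit regular graphs having few perfect matchings. Lemma 4 adds that no supportive tally rule finds such a matching substantially more often than random choice does.

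In social choice, independence has been weakened by enlarging the set of issues on which a decision may depend (Campbell and Kelly, 2000; Dietrich, 2015). We allow dependence on all issues and limit its amount. Filmus (2026) characterizes all independent CAFs for $m\ge3$. He also shows that, under a symmetric full-support distribution, rules that are almost always surjective and far from constant are close to essential dictatorships. Corollary 1 addresses the other end of the scale: it gives the exponential rate at which the best supportive tally rules succeed in the worst case. Fioravanti, Kurata and Stamatis (2026) keep independence and supportiveness, and obtain anonymity by letting an object belong to several categories.

Three questions remain open. The first is the leading constant in Theorem 2(i). The second is how many objects are needed before $\alpha_{\rm PLUR}$ becomes optimal. For fixed $\rho\ge3$, Lemma 2 and Theorem 2(iii) place this threshold between $2^{c_\rho n}$, for some $c_\rho>0$, and $n2^{n^2}$. The third is to replace the random rules of Lemma 2 by explicit ones whose signal can be computed efficiently.
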